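\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vu}{\bm{u}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{A Short Analysis of One Gradient Frank-Wolfe for\\ Decentralized Online Convex and Submodular Optimization}
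\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monode Frank-Wolfe algorithm of Nguyen, Thang and Trystram lets a network of agents optimize convex or monotone DR-submodular functions online, with one stochastic gradient per agent and time step. Their main result is an $O(T^{4/5})$ regret bound, derived through a long variance reduction argument. We give a short proof for the same algorithm and parameters, valid for every agent, that estimates no variance. The feedback in a block is a linear function of the sampled gradients, so one conditional expectation removes all the randomness, and what remains telescopes. Our bound implies the originally printed inequalities under a condition on the smoothness constant. Without such a condition we show that those inequalities are false, so their leading coefficient has to be corrected. The same proof covers the bandit setting.
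\end{abstract}

\section{Introduction}

When data arrive continually at many devices, each device must act before it sees its next objective and can consult only its neighbors. If the devices are small, gradients and projections are also expensive. Nguyen, Thang and Trystram \cite{NTT} designed Monode Frank-Wolfe for this situation. It combines blocking, a random permutation, gradient tracking and momentum. In their analysis these ingredients interact through the variance of the gradient estimate. We show that only the mean of that estimate matters.

\paragraph{Problem definition.}
There are $n$ agents on the vertices of a connected graph, and a compact convex set $\cK\subseteq[0,1]^d$. At time $t\in[T]$, agent $i$ plays $\vx^i_t\in\cK$ and then gains access to a local function $f^i_t$. The functions are fixed in advance but otherwise arbitrary. Every agent is judged on the global function $F_t=\frac1n\sum_j f^j_t$. For convex costs $F_t$, the regret of agent $i$ is
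\[
\cR^i_T=\sum_{t=1}^T F_t(\vx^i_t)-\min_{\vx\in\cK}\sum_{t=1}^T F_t(\vx).
\]
For monotone DR-submodular rewards $F_t$, the same symbol denotes the $(1-1/e)$-regret
\[
\cR^i_T=\Bigl(1-\frac1e\Bigr)\max_{\vx\in\cK}\sum_{t=1}^T F_t(\vx)-\sum_{t=1}^T F_t(\vx^i_t).
\]

\subsection{Our contribution}

We reprove the main result of \cite{NTT}, their Theorems 1 and 2: Monode Frank-Wolfe has expected regret $O(T^{4/5})$ in both problems. (Numbering refers to the arXiv version.) The proof has three steps.
\begin{itemize}
\item The online linear oracles commit to their outputs before the gradients of a block are sampled. Their feedback can therefore be replaced by its conditional mean.
\item Tracking and momentum are linear. This mean is thus what the algorithm would compute from exact gradients of one fixed function per agent.
\item Those gradients change slowly along the block, so the total bias is bounded by a telescoping sum. The usual Frank-Wolfe inequalities finish the proof.
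\end{itemize}
The original analysis uses averages over the not yet sampled functions, two filtrations, a variance bound for gradient tracking, a six-term expansion of a second moment, and separate inductions on the two halves of a block. None of these is needed here. Our proof uses no outside lemma, and the regret of the linear oracles is a hypothesis, as it is in \cite{NTT}. We also bound the regret of each agent, whereas the calculation in \cite{NTT} ends with the average of the agents' decisions.

Our statement differs from the printed one in its constants. The coefficient of $T^{4/5}$ in \cite{NTT} does not involve the smoothness $\beta$, because their Claim 2 bounds a sum of $K$ terms, each at most $\beta D$, by $\beta D$. Our coefficient is $C+3\beta D^2$, where $C$ is the regret constant of the oracles and $D$ is the diameter of $\cK$. Proposition~\ref{prop:printed} recovers the printed inequalities exactly when $\beta D\le nG$, with $G$ the Lipschitz constant, and shows that both fail in general. That proposition is not used in the proofs of the theorems.

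\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Analysis & Algorithm & Regret & Main tool\\
\midrule
\cite{NTT} & Monode-FW & $O(T^{4/5})$ & variance reduction\\
\cite{Zhang22} & Mono-DMFW & $O(T^{4/5})$ & variance reduction\\
\cite{Liao} & DPOBGA & $O(T^{3/4})$ & boosting, infeasible projections\\
\cite{Wan} & reductions & $O(T^{2/3})$ & decentralized online convex optimization\\
\textbf{This paper} & Monode-FW & $O(T^{4/5})$ & linearity of expectation\\
\bottomrule
\end{tabular}
\caption{Analyses of projection-free methods for decentralized online DR-submodular maximization with $O(1)$ gradients per agent and time step.}
\end{table}

\subsection{Related Works}

\paragraph{Decentralized Online Optimization.}
Gradient tracking was combined with Frank-Wolfe by Wai et al.\ \cite{Wai}, and our consensus and tracking estimates are standard contraction arguments of the kind used there. Zhang et al.\ \cite{Zhang22} obtain $(1-1/e)$-regret $O(T^{4/5})$ for a close relative of Monode Frank-Wolfe by variance reduction, and $O(\sqrt T)$ for a method that uses projections. Liao et al.\ \cite{Liao} reach $O(T^{3/4})$ without projections, and Lu, Pedramfar and Aggarwal \cite{Lu} extend their approach. Wan et al.\ \cite{Wan} reach $O(T^{2/3})$ for smooth functions by reductions to decentralized online convex optimization. These faster rates concern other algorithms and do not imply the theorems of \cite{NTT}. We claim no new rate.

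\paragraph{Monotone DR-submodular Maximization.}
The Frank-Wolfe inequality behind the ratio $1-1/e$ comes from continuous greedy \cite{CCPV,Bian}. Running one online learner per greedy step is due to Streeter and Golovin \cite{SG}, and to Chen, Hassani and Karbasi \cite{CHK} in the continuous case. The permuted blocks, the momentum schedule and the bandit construction are from Zhang et al.\ \cite{Zhang19}. The closest predecessor of our argument is that of Pedramfar et al.\ \cite{PNQA}. They remove momentum from the centralized algorithm and feed the oracles unbiased estimates, a principle familiar from \cite{FKM}. Our observation is that the principle survives tracking and momentum, although these make the feedback biased and correlated.

\section{Preliminaries and Notations}

Agents average with a nonnegative, symmetric, doubly stochastic matrix $\W$, supported on the edges and the diagonal. Put
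\[
\J=\tfrac1n\mathbf{1}\mathbf{1}^\top,\qquad \lambda=\norm{\W-\J}_{\mathrm{op}},\qquad \gamma=\frac1{1-\lambda}.
\]
We require $\lambda<1$, which holds for the weights of \cite{NTT} on a connected graph. This $\lambda$ is the quantity used as $\lambda_2$ in their proofs.

For a tuple $\vz=(\vz^1,\dots,\vz^n)$ of vectors in $\mathbb{R}^d$, write
\[
\bar\vz=\frac1n\sum_i\vz^i,\qquad \norm{\vz}^2=\frac1n\sum_i\norm{\vz^i}^2,\qquad (\W\vz)^i=\sum_jW_{ij}\vz^j.
\]
A single vector is identified with the constant tuple, so $\J\vz=\bar\vz$. Note that $\frac1n\sum_i\norm{\vz^i}\le\norm{\vz}$ and $\norm{\vz^i}\le\sqrt n\norm{\vz}$.

A differentiable $F:[0,1]^d\to\mathbb{R}_+$ is \emph{monotone DR-submodular} if $\nabla F(\vx)\ge\nabla F(\vy)\ge0$ whenever $\vx\le\vy$ coordinatewise. Such a function is concave in nonnegative directions, so for all $\vx,\vy\in[0,1]^d$,
\begin{equation}\label{eq:dr}
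F(\vy)-F(\vx)\le F(\vx\vee\vy)-F(\vx)\le\ip{\nabla F(\vx),(\vx\vee\vy)-\vx}\le\ip{\nabla F(\vx),\vy}.
\end{equation}
In the submodular case we assume $\bm 0\in\cK$, which is part of Assumption 4 of \cite{NTT}. We set $s=1$ in the convex case and $s=-1$ in the submodular case.

\begin{assumption}\label{as:f}
On $\cK$, each gradient $\nabla f^i_t$ has norm at most $G$ and is $\beta$-Lipschitz. A query at $\vx$ returns a vector $\widetilde\nabla f^i_t(\vx)$ of norm at most $G_0$ whose mean, given everything drawn before the query, is $\nabla f^i_t(\vx)$.
\end{assumption}

Each agent $i$ runs $K$ online linear optimization oracles $\mathcal{O}^i_k$ for $Q$ rounds. In round $q$, the oracle outputs $\vv^i_{q,k}\in\cK$ and afterwards receives a vector $\widetilde\va^i_{q,k}$.

\begin{assumption}\label{as:o}
There is $C\ge0$ such that $\E\sum_{q=1}^Q s\ip{\widetilde\va^i_{q,k},\vv^i_{q,k}-\vx}\le C\sqrt Q$ for all $i$, $k$ and $\vx\in\cK$.
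\end{assumption}

This is the only property of the oracles used in \cite{NTT}. For bounded feedback it is provided by online gradient descent \cite{Zin} and by the projection-free follow-the-perturbed-leader method \cite{KV}.

\section{Full Information Setting}\label{sec:full}

Time is cut into $Q$ blocks of length $K$, with $T=QK$. Algorithm~\ref{alg} is Algorithm 1 of \cite{NTT} in tuple notation. We omit the block index $q$ when it is fixed. The decisions are built by
\begin{align}
\vx_{k+1}&=(1-\eta_k)\W\vx_k+\eta_k\vv_k, & \eta_k&=1/k, & \vx_1&\in\cK^n &&\text{(convex)},\label{eq:cvx}\\
\vx_{k+1}&=\W\vx_k+\eta_k\vv_k, & \eta_k&=1/K, & \vx_1&=\bm 0 &&\text{(submodular)}.\label{eq:sub}
\end{align}
The momentum parameters are $\rho_k=2/(k+3)^{2/3}$ for $k\le K/2$ and $\rho_k=1.5/(K-k+2)^{2/3}$ for $k>K/2$.

\begin{algorithm}[ht]
\caption{Monode Frank-Wolfe \cite{NTT}}\label{alg}
\begin{algorithmic}[1]
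\FOR{$q=1,\dots,Q$}
\STATE Get the outputs $\vv_1,\dots,\vv_K$ of the oracles. Compute $\vx_1,\dots,\vx_{K+1}$ by \eqref{eq:cvx} or \eqref{eq:sub}.
\STATE Draw a fresh uniform ordering $\sigma(1),\dots,\sigma(K)$ of the times in block $q$.
\STATE Agent $i$ plays $\vx^i_{K+1}$ throughout the block. At time $\sigma(k)$ it queries $\widetilde\vh^i_k=\widetilde\nabla f^i_{\sigma(k)}(\vx^i_k)$.
\STATE Set $\widetilde\vh_0=\widetilde\vd_0=\widetilde\va_0=\bm 0$.
\FOR{$k=1,\dots,K$}
\STATE $\widetilde\vd_k=\W(\widetilde\vd_{k-1}+\widetilde\vh_k-\widetilde\vh_{k-1})$ \hfill (tracking)
\STATE $\widetilde\va_k=(1-\rho_k)\widetilde\va_{k-1}+\rho_k\widetilde\vd_k$ \hfill (momentum)
\STATE Agent $i$ feeds $\widetilde\va^i_k$ to $\mathcal{O}^i_k$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\bar f^i_q$ and $\bar F_q$ be the averages of $f^i_t$ and $F_t$ over block $q$, and let $\vp_k=\nabla\bar F_q(\bar\vx_k)$. Let $\cH_q$ be the history up to and including line 2 of block $q$. Put $\eta_0=1$ and $H=\sum_{k=0}^K\eta_k$. Then $H\le2+\log K$ in the convex case and $H=2$ in the submodular case. The statements below hold under Assumptions~\ref{as:f} and~\ref{as:o} and are proved in Appendix~\ref{app:full}.

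\begin{lemma}[Consensus]\label{lem:cons}
All $\vx^i_k$ lie in $\cK$. Moreover, $\norm{\vx_{k+1}-\bar\vx_{k+1}}\le\gamma D\eta_k$ for $0\le k\le K$, and $\norm{\bar\vx_{k+1}-\bar\vx_k}\le D\eta_k$ for $1\le k\le K$.
\end{lemma}

\begin{lemma}[Bias]\label{lem:bias}
In every block,
\[
\sum_{k=1}^K\bigl\lVert\E[\widetilde\va_k\mid\cH_q]-\vp_k\bigr\rVert\le A:=3\beta DK^{2/3}+2\gamma G+(4\gamma^2-2)\beta DH.
\]
\end{lemma}

\begin{theorem}\label{thm:cvx}
Let the $F_t$ be convex, $Q=T^{2/5}$ and $K=T^{3/5}$. Algorithm~\ref{alg} with update \eqref{eq:cvx} satisfies, for every agent $i$,
\[
\E[\cR^i_T]\le(C+3\beta D^2)\,T^{4/5}+\Bigl(3\sqrt n\,\gamma GD+4\gamma^2\beta D^2\bigl(2+\tfrac35\log T\bigr)\Bigr)T^{2/5}.
\]
\end{theorem}

\begin{theorem}\label{thm:sub}
Let the $F_t$ be monotone DR-submodular, $Q=T^{2/5}$ and $K=T^{3/5}$. Algorithm~\ref{alg} with update \eqref{eq:sub} satisfies, for every agent $i$,
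\[
\E[\cR^i_T]\le(C+3\beta D^2)\,T^{4/5}+\bigl(3\sqrt n\,\gamma GD+8\gamma^2\beta D^2\bigr)T^{2/5}.
\]
\end{theorem}

For comparison, the two bounds printed in \cite{NTT} are
\begin{gather}
\bigl(C+6D(N+\sqrt M)\bigr)T^{4/5}+\bigl(GD+2\beta D^2+\tfrac35\beta D^2\log T\bigr)T^{2/5},\label{eq:p1}\\
\bigl(C+3D(N+\sqrt M)\bigr)T^{4/5}+\tfrac32\beta D^2T^{2/5}.\label{eq:p2}
\end{gather}
Here $N=k_0nG\max\{\lambda(1+2\gamma),2\}$, where $k_0$ is the least nonnegative integer with $\sqrt\lambda\le k_0/(k_0+1)$. The constant $M$ is at least $132(2n\gamma G)^2$ and depends only on $n$, $\lambda$, $G$, $G_0$ and the variance of the gradient noise.

\begin{proposition}\label{prop:printed}
\emph{(i)} If $\beta D\le nG$, then Theorems~\ref{thm:cvx} and~\ref{thm:sub} imply the bounds \eqref{eq:p1} and \eqref{eq:p2}.

\emph{(ii)} Neither \eqref{eq:p1} nor \eqref{eq:p2} holds in general. Fix any network. For infinitely many $T$, each problem has an instance with exact gradients, $G=G_0=1$, $D=\sqrt2$, $C=4$ and $\beta\le5T^{3/20}$, on which every agent has regret at least $0.03\,T^{17/20}$. In the convex case the oracles can be online gradient descent.
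\end{proposition}

On the instances in (ii), both \eqref{eq:p1} and \eqref{eq:p2} are $O(T^{4/5})$. We do not decide whether they hold for follow-the-perturbed-leader in particular. That would need a property of this oracle beyond its regret bound.

\section{Bandit Setting}\label{sec:bandit}

Now the $F_t$ are monotone DR-submodular and agent $i$ sees only the value of $f^i_t$ at the point it plays. Assume that $|f^i_t|\le B$ on $\cK$, and that $\cK$ contains all nonnegative vectors of norm at most some $r>0$. For $0<\theta\le1$ put
\[
\delta=\frac{r\theta}{\sqrt d+2},\qquad \alpha=\frac{(\sqrt d+1)\delta}{r},\qquad \psi(\vx)=(1-\alpha)\vx+\delta\mathbf 1.
\]
Run Algorithm~\ref{alg} with update \eqref{eq:sub}, with $\rho_k=2/(k+2)^{2/3}$, and with $Q$ blocks of length $L=T/Q\ge K$. Replace lines 3 and 4 as follows. Draw a uniform ordering $\sigma$ of the $L$ times of the block. At time $\sigma(k)$ with $k\le K$, agent $i$ draws a uniform unit vector $\vu^i_k$, plays $\psi(\vx^i_k)+\delta\vu^i_k$, and sets
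\[
\widetilde\vh^i_k=(1-\alpha)\frac d\delta\, f^i_{\sigma(k)}\bigl(\psi(\vx^i_k)+\delta\vu^i_k\bigr)\,\vu^i_k .
\]
At all other times it plays $\psi(\vx^i_{K+1})$. This is Algorithm 2 of \cite{NTT} after the change of variables $\psi$. As in \cite{Zhang19}, steps are measured from the corner $\delta\mathbf 1$ of the shrunken set, which keeps the plays feasible.

\begin{theorem}\label{thm:bandit}
With $Q=T^{2/9}$, $L=T^{7/9}$, $K=T^{2/3}$ and $\theta=T^{-1/9}$, every agent satisfies
\[
\E[\cR^i_T]\le(C+GD+B)\,T^{8/9}+3\beta D^2T^{7/9}+\bigl(3\sqrt n\,\gamma GD+8\gamma^2\beta D^2\bigr)T^{1/3}.
\]
If Assumption~\ref{as:o} holds only with $C=O(1/\delta)$, then $Q=L=T^{1/2}$, $K=T^{3/8}$ and $\theta=T^{-1/8}$ give $\E[\cR^i_T]=O(T^{7/8})$.
\end{theorem}

The first statement has the parameters and the rate of Theorem 3 of \cite{NTT}, which treats $C$ as a constant, but our own coefficients. The second is included because the estimates have norm up to $dB/\delta$, so the worst-case guarantee of a standard oracle gives only $C=O(1/\delta)$. The proof is in Appendix~\ref{app:bandit}.

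\section{Concluding remarks}

The regret of Monode Frank-Wolfe is governed by the bias of its feedback, and the noise enters only through the oracles. The proof also explains the exponent $4/5$. The term $K^{2/3}$ in Lemma~\ref{lem:bias} is the lag caused by momentum. If $\rho_k=1$, the bias is bounded directly by \eqref{eq:track} below and this term disappears. Taking $K=T^{1/3}$ then gives regret $O(T^{2/3}\log T)$ for convex costs and $O(T^{2/3})$ for submodular rewards, in line with \cite{PNQA,Wan}.

\appendix

\section{Theoretical Analysis for Section~\ref{sec:full}}\label{app:full}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
For $k\ge1$, both updates unroll to $\vx_{k+1}=\eta_k\sum_{\ell=1}^k\W^{k-\ell}\vv_\ell$. So $\vx^i_{k+1}$ is a convex combination of oracle outputs and, in the submodular case, of $\bm 0$. Also
\[
\norm{\vx_{k+1}-\bar\vx_{k+1}}=\eta_k\Bigl\lVert\sum_{\ell=1}^k(\W-\J)^{k-\ell}(\vv_\ell-\bar\vv_\ell)\Bigr\rVert\le\eta_kD\sum_{j\ge0}\lambda^j=\gamma D\eta_k.
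\]
The case $k=0$ is immediate. Finally, $\bar\vx_{k+1}-\bar\vx_k$ equals $\eta_k(\bar\vv_k-\bar\vx_k)$ or $\eta_k(\bar\vv_k-\bm 0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
\emph{Taking means.} Let $\vh_k,\vd_k,\va_k$ be the conditional means of $\widetilde\vh_k,\widetilde\vd_k,\widetilde\va_k$ given $\cH_q$. The points $\vx_k$ are determined by $\cH_q$, and $\sigma(k)$ is uniform on the block. Hence
\begin{equation}\label{eq:mean}
\vh^i_k=\nabla\bar f^i_q(\vx^i_k)\qquad(1\le k\le K).
\end{equation}
By linearity, $\vh_k,\vd_k,\va_k$ obey the tracking and momentum recursions of Algorithm~\ref{alg}. The rest of the proof is deterministic.

\emph{Tracking.} Since $\J\W=\J$, induction gives $\bar\vd_k=\bar\vh_k$. Since $(\W-\J)\J=0$, the deviation $\vz_k=\vd_k-\bar\vd_k$ satisfies
\begin{equation}\label{eq:z}
\vz_k=(\W-\J)(\vz_{k-1}+\vh_k-\vh_{k-1}),\qquad \vz_0=\bm 0.
\end{equation}
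Take norms, sum over $k$ and rearrange. Lemma~\ref{lem:cons} gives $\sum_k\norm{\vx_{k+1}-\vx_k}\le(2\gamma+1)DH$, so
\[
\sum_{k=1}^K\norm{\vz_k}\le\frac{\lambda}{1-\lambda}\sum_{k=1}^K\norm{\vh_k-\vh_{k-1}}\le(\gamma-1)\bigl(G+(2\gamma+1)\beta DH\bigr).
\]
Adding the bounds $\norm{\bar\vh_k-\vp_k}\le\beta\norm{\vx_k-\bar\vx_k}\le\gamma\beta D\eta_{k-1}$ yields
\begin{equation}\label{eq:track}
\sum_{k=1}^K\norm{\vd_k-\vp_k}\le(\gamma-1)G+(2\gamma^2-1)\beta DH.
\end{equation}

\emph{Momentum.} Let $w_k=(\min\{k,K-k\}+3)^{2/3}$. Then $1\le w_0\le3$, and for $1\le k\le K$,
\begin{equation}\label{eq:w}
\tfrac32\le\rho_kw_k\le2,\qquad w_k\le w_{k-1}+\tfrac12,\qquad 1\le w_k\le1+2k^{2/3}.
\end{equation}
Indeed, $\rho_kw_k$ equals $2$ for $k\le K/2$ and lies in $[1.5,1.5^{5/3}]$ otherwise. The other bounds hold because $x^{2/3}$ has slope below $\frac12$ for $x\ge3$, and $(k+3)^{2/3}\le k^{2/3}+2$.

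Put $\vp_0=\bm 0$ and $\varepsilon_k=\norm{\va_k-\vp_k}$, so that $\varepsilon_0=0$. As $0<\rho_k\le1$, the momentum recursion gives
\[
\varepsilon_k\le(1-\rho_k)\bigl(\varepsilon_{k-1}+\norm{\vp_k-\vp_{k-1}}\bigr)+\rho_k\norm{\vd_k-\vp_k}.
\]
Multiply by $w_k$. By \eqref{eq:w} we have $(1-\rho_k)w_k\le w_{k-1}-1$, and so
\[
w_k\varepsilon_k\le(w_{k-1}-1)\bigl(\varepsilon_{k-1}+\norm{\vp_k-\vp_{k-1}}\bigr)+2\norm{\vd_k-\vp_k}.
\]
When we sum over $k$, the weights on the $\varepsilon_k$ cancel:
\[
\sum_{k=1}^K\varepsilon_k\le\sum_{k=0}^{K-1}(w_k-1)\norm{\vp_{k+1}-\vp_k}+2\sum_{k=1}^K\norm{\vd_k-\vp_k}.
\]
Now $\norm{\vp_1}\le G$, and $\norm{\vp_{k+1}-\vp_k}\le\beta D\eta_k\le\beta D/k$ for $k\ge1$. The first sum on the right is therefore at most $2G+2\beta D\sum_{k=1}^Kk^{-1/3}\le2G+3\beta DK^{2/3}$. The second is bounded by \eqref{eq:track}.
\end{proof}

We record how the lemma is used. Fix $\vx^*\in\cK$. Since $\vv_k$ is determined by $\cH_q$,
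\[
s\ip{\vp_k,\bar\vv_k-\vx^*}\le\frac1n\sum_{i=1}^n\E\bigl[s\ip{\widetilde\va^i_k,\vv^i_k-\vx^*}\bigm|\cH_q\bigr]+D\varepsilon_k.
\]
So Assumption~\ref{as:o} and Lemma~\ref{lem:bias} give, for any constants $c_1,\dots,c_K\in[0,1]$,
\begin{equation}\label{eq:key}
\E\sum_{q=1}^Q\sum_{k=1}^Kc_k\,s\ip{\vp_{q,k},\bar\vv_{q,k}-\vx^*}\le CK\sqrt Q+QDA.
\end{equation}
To pass from the average decision to agent $i$, we use Lemma~\ref{lem:cons} with $\eta_K=1/K$:
\begin{equation}\label{eq:agent}
K\,\bigl|\bar F_q(\vx^i_{K+1})-\bar F_q(\bar\vx_{K+1})\bigr|\le\sqrt n\,\gamma GD.
\end{equation}
In both theorems the error per block will add up to at most
\[
DA+\tfrac12\beta D^2H+\sqrt n\,\gamma GD\ \le\ \Gamma:=3\beta D^2K^{2/3}+3\sqrt n\,\gamma GD+4\gamma^2\beta D^2H.
\]

\emph{Remark.} Identity \eqref{eq:z} also holds before taking means, where it gives $\norm{\widetilde\va^i_k}\le2\sqrt n\,\gamma G_0$. Standard oracles therefore satisfy Assumption~\ref{as:o} with $C$ independent of $T$.

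\subsection{Proof of Theorem~\ref{thm:cvx}}

Let $\vx^*$ be the best fixed decision and $\Delta_k=\bar F_q(\bar\vx_k)-\bar F_q(\vx^*)$. Smoothness and then convexity give
\[
\Delta_{k+1}\le\Delta_k+\frac1k\ip{\vp_k,\bar\vv_k-\bar\vx_k}+\frac{\beta D^2}{2k^2}
\le\Bigl(1-\frac1k\Bigr)\Delta_k+\frac1k\ip{\vp_k,\bar\vv_k-\vx^*}+\frac{\beta D^2}{2k^2}.
\]
Multiply by $k$ and telescope:
\[
K\Delta_{K+1}\le\sum_{k=1}^K\ip{\vp_k,\bar\vv_k-\vx^*}+\tfrac12\beta D^2H.
\]
Sum over the blocks, and apply \eqref{eq:key} with $c_k=1$ and then \eqref{eq:agent}. This gives $\E[\cR^i_T]\le CK\sqrt Q+Q\Gamma$. The theorem follows because $K\sqrt Q=QK^{2/3}=T^{4/5}$. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}

Fix $\vx^*\in\cK$ and let $\Delta_k=\bar F_q(\vx^*)-\bar F_q(\bar\vx_k)$. Smoothness and then \eqref{eq:dr} give
\[
\Delta_{k+1}\le\Delta_k-\frac1K\ip{\vp_k,\bar\vv_k}+\frac{\beta D^2}{2K^2}
\le\Bigl(1-\frac1K\Bigr)\Delta_k+\frac1K\ip{\vp_k,\vx^*-\bar\vv_k}+\frac{\beta D^2}{2K^2}.
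\]
Unroll this with $c_k=(1-1/K)^{K-k}$. Since $\bar F_q\ge0$, we have $(1-1/K)^K\Delta_1\le\bar F_q(\vx^*)/e$, so
\[
K\Bigl[\Bigl(1-\frac1e\Bigr)\bar F_q(\vx^*)-\bar F_q(\bar\vx_{K+1})\Bigr]\le\sum_{k=1}^Kc_k\ip{\vp_k,\vx^*-\bar\vv_k}+\tfrac12\beta D^2.
\]
Sum over the blocks and apply \eqref{eq:key} and \eqref{eq:agent}:
\begin{equation}\label{eq:final}
\E\sum_{q=1}^QK\Bigl[\Bigl(1-\frac1e\Bigr)\bar F_q(\vx^*)-\bar F_q(\vx^i_{q,K+1})\Bigr]\le CK\sqrt Q+Q\Gamma.
\end{equation}
For the best fixed $\vx^*$, the left side is $\E[\cR^i_T]$. Substituting $Q$, $K$ and $H=2$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:printed}}

\emph{(i)} We have $k_0\ge\sqrt\lambda/(1-\sqrt\lambda)\ge2\lambda\gamma=2(\gamma-1)$, so $N\ge4(\gamma-1)^2nG$. Also $\sqrt M\ge22\gamma nG$ and $H\le2+\log K\le2K^{2/3}$. If $\beta D\le nG$, then
\[
\Gamma\le(8\gamma^2+3\gamma+3)\,nGDK^{2/3}\le3D(N+\sqrt M)K^{2/3}.
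\]
Hence $CK\sqrt Q+Q\Gamma$ is at most each of \eqref{eq:p1} and \eqref{eq:p2}.

\emph{(ii)} Let $m$ be a large even cube. Put $K=m^2$ and $Q=m^{4/3}$, so that $\sqrt m=T^{3/20}$. Write $x(j)$ for the coordinates of $\vx$, and take $\cK=\{\vx\in\mathbb{R}^m_+:\sum_jx(j)\le1\}$. Give all agents the same function $f$ at all times, the same oracles, and the start $\vx_1=\bm 0$. All agents then act alike. The feedback $\va_k$ is a nonnegative combination of the $\nabla f(\vx_\ell)$ with $\ell\le k$, in which the $\ell$-th weight is at most $\rho_\ell$ and the weights sum to at most $1$.

Call the steps $(j-1)m<k\le jm$ \emph{stage $j$}, and let $I=\{j:m/4<j\le3m/4\}$. Over a stage $j\in I$,
\begin{equation}\label{eq:stage}
\sum_k\rho_k\le2m(K/4)^{-2/3}\le6m^{-1/3}.
\end{equation}
Oracle $k$ outputs a fixed point $\vu_k$ until its regret exceeds $\sqrt Q$, and from then on runs online gradient descent. On every feedback sequence of norm at most $1$, its regret is at most $\sqrt Q+\sqrt2+\sqrt{2Q}\le4\sqrt Q$. For $k$ in a stage $j\in I$ we take $\vu_k=\ve_j$. We show below that, until some oracle switches, each incurs regret at most $24m^{-5/6}$ per block. Since $24m^{-5/6}Q<\sqrt Q$ for large $m$, none ever switches.

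\emph{Convex case.} Let $f(\vx)=\sqrt{\norm{\vx}^2+1/m}$, which has $G=1$ and $\beta=\sqrt m$. In the remaining stages let $\vu_k=\bm 0$. All gradients are nonnegative, so $\bm 0$ is optimal for every oracle. For $j\in I$, coordinate $j$ of the iterate is zero before stage $j$ and at most $4/m$ during it. So $\partial_jf$ is zero before the stage and at most $4/\sqrt m$ during it. By \eqref{eq:stage}, $\ip{\va_k,\vu_k}\le24m^{-5/6}$. The point played is $\frac1m\sum_{j\in I}\ve_j$, and its cost exceeds $f(\bm 0)$ by $(\sqrt{3/2}-1)/\sqrt m>0.2/\sqrt m$.

One may instead use projected online gradient descent with step $Q^{-1/2}$, started at $\vu_k$. Since the feedback is nonnegative, its outputs are $\tau\vu_k$ with $0\le\tau\le1$, and the bound on $\ip{\va_k,\vu_k}$ persists. Each $\tau$ thus decreases by at most $24m^{-5/6}\sqrt Q=24m^{-1/6}$ in total. For large $m$ the excess cost stays above $0.2/\sqrt m$.

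\emph{Submodular case.} Let
\[
f(\vx)=\frac1{\sqrt m}\Bigl(x(1)+\sum_{j\in I}\frac{1-e^{-5m\,x(j)}}{5m}\Bigr).
\]
This function is monotone DR-submodular with $G=1$ and $\beta=5\sqrt m$. In the remaining stages let $\vu_k=\ve_1$. We have $0\le\partial_jf\le\partial_1f=m^{-1/2}$, so $\ve_1$ is optimal for every oracle. For $j\in I$, $\partial_jf=\partial_1f$ before stage $j$. By \eqref{eq:stage}, $\ip{\va_k,\ve_1-\vu_k}\le6m^{-5/6}$. The point played is $\frac12\ve_1+\frac1m\sum_{j\in I}\ve_j$. Its reward is at most $0.6/\sqrt m$, whereas $(1-1/e)f(\ve_1)>0.63/\sqrt m$.

In both cases the regret is at least $0.03\,T/\sqrt m=0.03\,T^{17/20}$. \qed

\section{Theoretical Analysis for Section~\ref{sec:bandit}}\label{app:bandit}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
If $\norm{\vb}\le1$, the vector $\vy=\delta(\mathbf 1+\vb)/\alpha$ is nonnegative and has norm at most $r$, so it lies in $\cK$. The map $\vx\mapsto\psi(\vx)+\delta\vb=(1-\alpha)\vx+\alpha\vy$ therefore preserves both $\cK$ and $[0,1]^d$. In particular, all plays are feasible.

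Define $\hat f^i_t(\vx)=\E_{\vb}f^i_t(\psi(\vx)+\delta\vb)$, with $\vb$ uniform in the unit ball. These functions keep the constants $G$ and $\beta$, and their average $\hat F_t$ over the agents is nonnegative, monotone and DR-submodular. We use the one-point identity of \cite{FKM}: for $\vu$ uniform on the unit sphere,
\[
\nabla_{\vz}\,\E_{\vb}f(\vz+\delta\vb)=\frac d\delta\,\E_{\vu}\bigl[f(\vz+\delta\vu)\,\vu\bigr].
\]
It shows that \eqref{eq:mean} holds when $\bar f^i_q$ denotes the average of $\hat f^i_t$ over the $L$ times of block $q$. The new $\rho_k$ satisfy \eqref{eq:w} with $w_k=(k+2)^{2/3}$. The proof of \eqref{eq:final} used the samples and the schedule only through \eqref{eq:mean} and \eqref{eq:w}. So \eqref{eq:final} holds for the block averages of $\hat F_t$, and we multiply it by $L/K$.

It remains to return to $F_t$. By monotonicity and the Lipschitz bound,
\[
\hat F_t(\vx^*)\ge F_t((1-\alpha)\vx^*)\ge F_t(\vx^*)-\alpha GD,\qquad F_t(\psi(\vx))\ge\hat F_t(\vx)-\delta G.
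\]
Here $\alpha D+\delta\le\theta D$, because $r\le D$. Each of the $QK$ exploration steps loses at most $B$ more. Altogether,
\[
\E[\cR^i_T]\le CL\sqrt Q+\frac TK\,\Gamma+\theta GDT+BQK.
\]
Substituting the two choices of parameters gives the two statements.
\end{proof}

\end{document}
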